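# Momentum in Infinitely Wide Networks: Global Optimality Holds Exactly up to Critical Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chizat and Bach (2018) showed that gradient flow on an infinitely wide homogeneous two-layer network can converge only to a global minimizer. Krichene, Caluya and Halder (2020) asked whether momentum has this property when no noise is injected. We answer the question for heavy-ball momentum started at rest. Let $h$ be the step size, $\beta$ the momentum parameter, and $L$ an upper bound on the curvature of the potential in which each neuron moves. If $hL\le(1-\sqrt\beta)^2$ and the network outputs converge, their limit is globally optimal, under the same Morse–Sard condition as for gradient flow. The threshold is exact. For every larger value of $hL$, there is a convex problem on which the law of the neurons has full support at every step and still converges to a suboptimal limit. For ReLU networks we locate the threshold up to an absolute constant, and we verify the Morse–Sard condition for Gaussian inputs and the square loss. For the second-order flow with friction $\gamma$, the exact threshold is $\gamma^2=4L$.

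## 1 Introduction

In the mean-field scaling, a two-layer network is an average of neurons (Mei et al., 2018; Chizat and Bach, 2018). Let $\mathcal H$ be a Hilbert space, and let $\Phi\colon\mathbb R^d\to\mathcal H$ be continuous and 2-homogeneous, meaning that $\Phi(tw)=t^2\Phi(w)$ for $t\ge0$. A probability measure $\mu$ with finite second moment has output $f_\mu=\int\Phi\,d\mu$. Given a convex, continuously differentiable risk $R\colon\mathcal H\to\mathbb R$, the optimal value is $R_{\inf}=\inf_\mu R(f_\mu)$.

Training with the heavy-ball method (HB) of Polyak (1964), from the usual zero initial velocity, is the iteration

$$
W_{n+1}=W_n-h\nabla g_n(W_n)+\beta(W_n-W_{n-1}),\qquad W_{-1}=W_0\sim\mu_0, \tag{1}
$$

where $h>0$, $\beta\in(0,1)$, and

$$
\mu_n=\operatorname{Law}(W_n),\qquad f_n=f_{\mu_n},\qquad g_n(w)=\langle\nabla R(f_n),\Phi(w)\rangle .
$$

We call $g_n$ the *potential*. A finite network corresponds to an empirical measure $\mu_0$, and an infinitely wide one to a diffuse measure such as a Gaussian.

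This article determines when the limit of (1) must be globally optimal. The answer is governed by the critical damping level

$$
\Delta:=(1-\sqrt\beta)^2 .
$$

We obtain four results. The first is a global optimality theorem valid up to and including this level. The second covers ReLU networks. The third shows that the guarantee fails at every higher level. The fourth gives the corresponding dichotomy in continuous time.

### 1.1 Global Optimality Without Noise

Chizat and Bach (2018) proved that if the mean-field gradient flow converges in Wasserstein distance, its limit is optimal. They assume a well-spread initialization and a Morse–Sard condition. Wojtowytsch (2020) treated ReLU networks and required only convergence of the potentials. Petit et al. (2026) extended the gradient flow theorem to further architectures.

For momentum, Krichene et al. (2020) proved convergence to a near-optimal law when Brownian noise is added to the velocities. They left the noiseless case open and suggested proving that suboptimal stationary points are repulsive, as they are for gradient flow. Wu et al. (2023) gave a noiseless theorem for three-layer networks, based on universal approximation and an assumption on the mode of convergence. Zhang and Peyré (2026) gave a sufficient damping condition for two-layer *linear* networks. Huffman and Cohen (2026) proved convergence of noiseless mean-field Adam to the set of equilibria.

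The gradient flow argument does not carry over directly. It finds neurons in a region where the limiting potential is negative, and shows that they stay there and grow exponentially. With momentum, whether a neuron stays depends on its velocity, and neurons started at rest fill only a $d$-dimensional surface in the $2d$-dimensional state space.

**Contribution 1.** Theorem 3.1 shows that if $\nabla^2g_n\preceq LI$ with $hL\le\Delta$, then under the Morse–Sard condition, convergence of $f_n$ implies $R(f_n)\to R_{\inf}$. The theorem concerns the discrete iteration at a fixed step size. It needs no noise, weight decay or convergence of the weights.

The condition involves only the curvature felt by one neuron. It puts no restriction on $\nabla^2R$.

### 1.2 ReLU Networks

A ReLU neuron $a(u\cdot x)_+$ is singular at $u=0$. Gradient flow avoids the singularity because it conserves $a^2-|u|^2$, and HB has no such conservation law.

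**Contribution 2.** Theorem 3.3 extends the guarantee to ReLU networks trained on a population risk. For Gaussian inputs, Corollary 3.4 gives dimension-free step size conditions. For the square loss, it also removes the Morse–Sard assumption in every dimension.

### 1.3 Failure Beyond Critical Damping

One might expect momentum to be harmless as long as neurons remain available everywhere. This is false.

**Contribution 3.** For every $hL>\Delta$, Theorem 4.1 constructs a problem on which each $\mu_n$ has full support and the limit is suboptimal. Theorem 4.2 shows that failure also occurs for ReLU networks with Gaussian inputs and the square loss, within a constant factor of our sufficient condition.

These failures do not require large steps. For $\beta$ close to one, the threshold corresponds to an effective step size $h/(1-\beta)$ of about $(1-\beta)/(4L)$.

**Contribution 4.** Theorem 5.1 proves that for the noiseless second-order flow with friction $\gamma$, the guarantee holds if and only if $\gamma^2\ge4L$.

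### 1.4 Organization

Section 2 rewrites the motion of a neuron without memory and studies its limit. Section 3 contains the optimality theorems, Section 4 the counterexamples, and Section 5 the flow. Short proofs follow their statements. Longer ones are outlined in place and given in full in the appendices.

### 1.5 Technical Background and Notation

We take $d\ge2$. We write $\mathbb S$ for the unit sphere, $\hat w=w/|w|$, and $M_n=\mathbb E|W_n|^2$. For a 2-homogeneous function $\phi$, put $\|\phi\|_{\mathbb S}=2\max_{\mathbb S}|\phi|$. If $\phi$ is differentiable, Euler's identity gives $\langle\nabla\phi(w),w\rangle=2\phi(w)$.

A function $g$ is *$L$-semiconcave* if $\frac L2|\cdot|^2-g$ is convex. It satisfies the *Morse–Sard condition* if the critical values of $g|_{\mathbb S}$ form a nowhere dense set. A measure *populates* a point $z\neq0$ if it gives positive mass to every open cone in $\mathbb R^d\setminus\{0\}$ containing $z$.

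We use standard facts about the Legendre transform $\phi^*$. If $\phi$ is $m$-strongly convex, then $\nabla\phi^*$ exists and is $m^{-1}$-Lipschitz. If $\phi$ is also $C^1$, then $\nabla\phi$ is a homeomorphism with inverse $\nabla\phi^*$. If differentiable convex functions converge pointwise to a differentiable function, their gradients converge locally uniformly (Rockafellar, 1970, Theorem 25.7).

The function $J(\rho)=\rho+\beta/\rho$ is strictly increasing on $[\sqrt\beta,\infty)$, with $J(\sqrt\beta)=2\sqrt\beta=1+\beta-\Delta$ and $J(1)=1+\beta$. We repeatedly use the following implication for real numbers:

$$
b_n\ge\max\{0,\sqrt\beta\,b_{n-1}\},\quad b_{n+1}+\beta b_{n-1}\ge(1+\beta-\Delta)b_n
\quad\Longrightarrow\quad b_{n+1}\ge\sqrt\beta\,b_n. \tag{2}
$$

## 2 Memoryless Neuron Dynamics

In this section, $(g_n)$ is any sequence of $C^1$, 2-homogeneous, $L$-semiconcave functions, and $hL\le\Delta$. Let $X_n(w)$ be the $n$th iterate of (1) started at rest from $w$. With

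$$
\psi_n=\tfrac{1+\beta}2|\cdot|^2-hg_n,
$$

the iteration reads $X_{n+1}+\beta X_{n-1}=\nabla\psi_n(X_n)$. Each $\psi_n$ is $2\sqrt\beta$-strongly convex.

### 2.1 An Exact Representation

Kovachki and Stuart (2021) showed that HB with small steps is a one-step method on an invariant manifold. Cattaneo and Shigida (2025, Section 2.2) showed that HB from rest is exactly gradient descent on step-dependent losses, for $C^2$ losses whose Hessians have norm at most $\Delta/h$. The next lemma restates the latter result through Legendre transforms, under our one-sided assumption.

Let $\mathcal K$ be the class of 2-homogeneous, $\sqrt\beta$-strongly convex functions. Each $\phi\in\mathcal K$ satisfies $\phi\ge\frac{\sqrt\beta}2|\cdot|^2$ and $0\le\phi^*\le\frac1{2\sqrt\beta}|\cdot|^2$.

**Lemma 2.1.** Define

$$
\phi_{-1}=\tfrac12|\cdot|^2,\qquad \phi_n=\psi_n-\beta\phi_{n-1}^*,\qquad F_n=\nabla\phi_n. \tag{3}
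$$

Then $\phi_n\in\mathcal K\cap C^1$ and $X_{n+1}=F_n\circ X_n$. In particular, $X_n$ is a 1-homogeneous homeomorphism and $|X_n(w)|\ge\beta^{n/2}|w|$.

*Proof.* If $\phi_{n-1}\in\mathcal K$, then $\beta\phi_{n-1}^*$ is 2-homogeneous and has a $\sqrt\beta$-Lipschitz gradient. Subtracting it from $\psi_n$ gives a function in $\mathcal K\cap C^1$. If $X_{n-1}=F_{n-1}^{-1}\circ X_n$, then

$$
X_{n+1}=\nabla\psi_n(X_n)-\beta\nabla\phi_{n-1}^*(X_n)=F_n(X_n).
$$

The induction starts because $X_{-1}=X_0$. Finally, $\langle F_n(w),w\rangle=2\phi_n(w)\ge\sqrt\beta|w|^2$. ∎

### 2.2 Forgetting the Past

The map $F_n$ depends on all earlier potentials. Homogeneity makes this dependence fade, even when $hL=\Delta$. Related recursions of Legendre transforms were studied by Molchanov (2015).

**Lemma 2.2.** Let $\phi_n=\psi_n-\beta\phi_{n-1}^*$ and $\tilde\phi_n=\tilde\psi_n-\beta\tilde\phi_{n-1}^*$ be sequences in $\mathcal K$, and let $j\ge1$. If $\|\psi_n-\tilde\psi_n\|_{\mathbb S}\le\eta$ for $N<n\le N+j$, then

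$$
\|\phi_{N+j}-\tilde\phi_{N+j}\|_{\mathbb S}\le\eta+\sqrt\eta+1/j .
$$

*Proof.* Take $\phi,\tilde\phi\in\mathcal K$ and put $\delta=\|\phi-\tilde\phi\|_{\mathbb S}$. Then $\tilde\phi\le(1+\delta/\sqrt\beta)\phi$. The Legendre transform reverses order, and $(t\phi)^*=\phi^*/t$ by homogeneity. Hence $\phi^*-\tilde\phi^*\le\phi^*\,\delta/(\sqrt\beta+\delta)$. By symmetry,

$$
\beta\|\phi^*-\tilde\phi^*\|_{\mathbb S}\le\frac{\sqrt\beta\,\delta}{\sqrt\beta+\delta}\le\chi(\delta):=\frac{\delta}{1+\delta}. \tag{4}
$$

Thus $\delta_n=\|\phi_n-\tilde\phi_n\|_{\mathbb S}$ satisfies $\delta_n\le\eta+\chi(\delta_{n-1})$. The case $j=1$ follows from $\chi\le1$.

The number $b=\eta+\sqrt\eta$ satisfies $\eta+\chi(b)\le b$. Since $\chi$ is increasing and subadditive,

$$
\eta+\chi(b+1/j)\le b+\chi(1/j)=b+1/(j+1),
$$

which is the induction step. ∎

### 2.3 The Limiting Map

Suppose now that $g_n\to g$ uniformly on $\mathbb S$, where $g$ is $C^1$. Put $\psi=\frac{1+\beta}2|\cdot|^2-hg$. Applying Lemma 2.2 to $(\phi_n)$ and its shifts shows that $(\phi_n)$ is Cauchy. Its limit $\phi\in\mathcal K$ satisfies $\phi=\psi-\beta\phi^*$ by (4), so it is $C^1$. Therefore $F_n\to F:=\nabla\phi$ uniformly on $\mathbb S$, and

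$$
F+\beta F^{-1}=\nabla\psi. \tag{5}
$$

For $w\ne0$, define the Rayleigh quotient $Q(w)=2\phi(w)/|w|^2\ge\sqrt\beta$. The monotonicity in part (a) below is the ascent property of the generalized power method (Journée et al., 2010).

**Lemma 2.3.**

(a) We have $|F(w)|\ge Q(w)|w|$ and $Q(F(w))\ge Q(w)$. The second inequality is strict unless $F(w)=Q(w)w$.

(b) If $F(w)=Q(w)w$, then $\hat w$ is a critical point of $g|_{\mathbb S}$ and $2hg(\hat w)=1+\beta-J(Q(w))$.

(c) Let $(x_j)_{j\in\mathbb Z}$ solve $x_{j+1}+\beta x_{j-1}=\nabla\psi(x_j)$, with $\beta^{j/2}|x_{-j}|\to0$ as $j\to\infty$. Then $x_1=F(x_0)$.

*Proof.* (a) Let $y=F(w)$. Euler's identity gives $|y||w|\ge2\phi(w)$, with equality only if $y=Q(w)w$. By convexity, for $t>0$,

$$
t^2\phi(y)\ge\phi(w)+\langle y,ty-w\rangle=t|y|^2-\phi(w).
$$

Taking $t=2\phi(w)/|y|^2$ gives $Q(y)\ge|y|^2/(2\phi(w))\ge Q(w)$.

(b) By homogeneity, $F^{-1}(w)=w/Q(w)$. Then (5) gives $h\nabla g(w)=(1+\beta-J(Q(w)))w$.

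(c) Put $e_j=x_{j-1}-F^{-1}(x_j)$. By (5), $x_{j+1}=F(x_j)-\beta e_j$. Hence

$$
|e_{j+1}|=\big|F^{-1}(F(x_j))-F^{-1}(F(x_j)-\beta e_j)\big|\le\sqrt\beta\,|e_j| .
$$

It follows that $|e_0|\le\beta^{j/2}(|x_{-j-1}|+\beta^{-1/2}|x_{-j}|)\to0$. ∎

Call $c>\sqrt\beta$ a *regular level* if $(1+\beta-J(c))/(2h)$ is not a critical value of $g|_{\mathbb S}$. If $g$ satisfies the Morse–Sard condition, regular levels are dense in $(\sqrt\beta,\infty)$.

**Lemma 2.4.** For each regular level $c$, there is $N$ such that

$$
n\ge N,\quad Q(w)\ge c\quad\Longrightarrow\quad Q(F_n(w))>c. \tag{6}
$$

If $c>1$, we can choose $N$ so that the following also holds. Whenever $Q(X_n(z))>c$ for some $n\ge N$, the ratio $|X_j(w)|/|w|$ grows exponentially in $j$, uniformly on an open cone containing $z$.

*Proof.* By Lemma 2.3(a) and (b), $Q\circ F>c$ on the compact set $\{Q\ge c\}\cap\mathbb S$. Uniform convergence gives (6). If $c>1$, it also gives $|F_n(w)|\ge\frac{1+c}2|w|$ on $\{Q\ge c\}$ for large $n$. Iterate these two bounds, starting from the open cone $\{Q\circ X_n>c\}$. ∎

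## 3 Global Optimality

### 3.1 Differentiable Features

**Theorem 3.1.** Let $\Phi$ be continuously differentiable, and let $\mu_0$ populate every nonzero point. Assume that each $g_n$ is $L$-semiconcave, with

$$
hL\le(1-\sqrt\beta)^2 .
$$

If $f_n\to f_\infty$ in $\mathcal H$ and $g=\langle\nabla R(f_\infty),\Phi\rangle$ satisfies the Morse–Sard condition, then $R(f_\infty)=R_{\inf}$.

As in Chizat and Bach (2018) and Wojtowytsch (2020), we compare the growth of trapped neurons with an upper bound on the second moment. Our assumptions do not give a decreasing energy, so we derive that bound from convergence of the outputs.

**Lemma 3.2.** Under these assumptions, $M_n=o(n^2)$ and $\langle\nabla R(f_\infty),f_\infty\rangle\le0$.

*Proof.* Let $V_n=W_n-W_{n-1}$ and $E_n=\mathbb E|V_n|^2$, so that $h\nabla g_n(W_n)=\beta V_n-V_{n+1}$. Semiconcavity and $\Delta\le1-\beta$ give

$$
\begin{aligned}
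h\langle\nabla R(f_n),f_{n+1}-f_n\rangle
&=h\,\mathbb E[g_n(W_{n+1})-g_n(W_n)]\\
&\le\mathbb E\langle\beta V_n-V_{n+1},V_{n+1}\rangle+\tfrac\Delta2E_{n+1}\\
&\le\tfrac\beta2E_n-\tfrac12E_{n+1}.
\end{aligned}
$$

The left side tends to zero. Hence $E_{n+1}\le\beta E_n+o(1)$, so $E_n\to0$ and $\sqrt{M_n}=o(n)$.

Let $s=\langle\nabla R(f_\infty),f_\infty\rangle=\lim_n\mathbb E g_n(W_n)$. Taking the inner product of the iteration with $W_n$ and using Euler's identity gives

$$
M_{n+1}-M_n=\beta(M_n-M_{n-1})-4h\,\mathbb Eg_n(W_n)+E_{n+1}+\beta E_n .
$$

Thus $M_{n+1}-M_n\to-4hs/(1-\beta)$. Since $M_n\ge0$, we have $s\le0$. ∎

*Proof of Theorem 3.1.* Let $\theta$ minimize $g|_{\mathbb S}$, so that $\nabla g(\theta)=2g(\theta)\theta$. Suppose that $g(\theta)<0$, and choose $\rho>1$ with $J(\rho)=1+\beta-2hg(\theta)$. The sequence $x_j=\rho^j\theta$ satisfies the hypothesis of Lemma 2.3(c). Hence $F(\theta)=\rho\theta$ and $Q(\theta)=\rho$.

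Choose a regular level $c\in(1,\rho)$. Every $X_n$ is onto, so for every $n$ there is $z$ with $Q(X_n(z))=\rho>c$. By Lemma 2.4, $M_n$ grows exponentially. This contradicts Lemma 3.2.

Therefore $g\ge0$. For every $\nu$, convexity and Lemma 3.2 give

$$
R(f_\nu)\ge R(f_\infty)+\int g\,d\nu-\langle\nabla R(f_\infty),f_\infty\rangle\ge R(f_\infty).
$$

The reverse inequality $R(f_\infty)\ge R_{\inf}$ follows from continuity. ∎

*Remark.* If $R$ is strongly convex, every minimizing sequence of outputs is Cauchy. Convergence of $f_n$ is then necessary as well as sufficient for reaching the optimal risk.

*Example.* Take data $x_1,\dots,x_m$, features $\Phi(u,v)_i=\frac12(u\cdot x_i)_+^2-\frac12(v\cdot x_i)_+^2$, and an average of $C^1$, convex, 1-Lipschitz losses. One may take $L=\|\frac1m\sum_ix_ix_i^\top\|$. The limiting potential is semialgebraic, so it has finitely many critical values on $\mathbb S$. In this example, every hypothesis other than convergence can be checked before training.

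### 3.2 ReLU Networks

Let $k\ge2$, and let $\mathcal H=L^2(\mathbb P)$ for an input law $\mathbb P$ on $\mathbb R^k$ with finite second moment. For $w=(a,u)\in\mathbb R\times\mathbb R^k$, put $\Phi(a,u)(x)=a(u\cdot x)_+$. Then

$$
g_n(a,u)=aG_n(u),\qquad G_n(u)=\mathbb E_x\big[\nabla R(f_n)(x)\,(u\cdot x)_+\big].
$$

We assume that $G_n$ has a locally Lipschitz gradient away from the origin, with

$$
|\nabla G_n(u)|\le B,\qquad\|\nabla^2G_n(u)\|\le B/|u|\quad\text{almost everywhere}. \tag{7}
$$

In (1) we use the convention $\nabla G_n(0)=0$.

Let $\mathcal C=\{|a|\le|u|\}$. Call $\mu_0$ *admissible* if, for some $s_+\in(-1,1]$ and $s_-\in[-1,1)$, its restriction to $\mathcal C$ populates $(s_+,\vartheta)$ and $(s_-,\vartheta)$ for every unit vector $\vartheta$. Gaussian initialization is admissible. So are isotropic nonzero input weights combined with a zero output layer, or with balanced output weights $a=\pm|u|$ of independent random sign.

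**Theorem 3.3.** Let $\mu_0$ be admissible, and assume that either $\mu_0(\mathcal C)=1$ or $\sup_nM_n<\infty$. Let (7) hold with $10hB\le\Delta$. If $f_n\to f_\infty$ and $G=\lim_nG_n$ satisfies the Morse–Sard condition, then $R(f_\infty)=R_{\inf}$.

#### Proof Sketch

The quantities $|u|\pm a$ satisfy the inequality in (2), so $\mathcal C$ is invariant. We may therefore smooth the potential outside $\mathcal C$ and apply Section 2. A degree argument provides, at every step, a neuron whose input weights maximize $|G|$ on the sphere. Its output weight may have the wrong sign. Following the neuron backward in time shows that it is not close to the unique direction in which that sign would persist. It therefore enters the trapping cone. Appendix A contains the full proof.

**Corollary 3.4 (Gaussian inputs).** Let $\mathbb P=N(0,I_k)$.

(a) If $|\nabla R(f)(x)|\le1$ for all $f$ and $x$, as for the logistic loss, then (7) holds with $B=1/2$. The step size condition becomes $5h\le\Delta$.

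(b) Let $R(f)=\frac12\|f-f^\circ\|^2$, where $f^\circ(x)=\int(v\cdot x)_+\,d\sigma^\circ(v)$ for a finite signed measure $\sigma^\circ$ on the unit sphere. Put

$$
\Theta=\tfrac12\sup_nM_n+\|\sigma^\circ\|_{\rm TV}.
$$

If $\mu_0$ is admissible, $5h\Theta\le\Delta$, and $f_n$ converges, then $f_n\to f^\circ$.

The proof is in Appendix A.4.

## 4 Beyond Critical Damping

### 4.1 The Threshold Is Exact

**Theorem 4.1.** Let $\beta\in(0,1)$ and $hL>\Delta$, and let $\mu_0$ have full support in $\mathbb R^d$. There exist a 2-homogeneous $\Phi\colon\mathbb R^d\to\mathbb R^2$ and a convex $R\colon\mathbb R^2\to\mathbb R$, both with Lipschitz derivatives, such that:

1. every $g_n$ is $L$-semiconcave;
2. every $\mu_n$ has full support;
3. $\mu_n$ converges in 2-Wasserstein distance, and the limiting potential satisfies the Morse–Sard condition;
4. $\lim_nR(f_n)>R_{\inf}$.

#### Proof Sketch

The potential begins as a hill over one quadrant, with curvature just above critical at its foot. Neurons near the foot leave the quadrant within a bounded number of steps. As the output decreases, the loss opens a narrow negative well at the foot. Neurons released from the ridge cover the well at every later step, but they arrive too fast to stay. Appendix B.1 gives the construction.

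### 4.2 Failure for ReLU Networks

The same order of step size causes failure in the model of Corollary 3.4(b).

**Theorem 4.2.** For every $\beta\in(0,1)$, $h>0$ and $k\ge2$, there are an admissible balanced initialization and a target $f^\circ\ne0$ as in Corollary 3.4(b) such that

$$
h\Theta\le76\,\Delta,\qquad\mu_n\to\delta_0\ \text{ in 2-Wasserstein distance}.
$$

In particular, $f_n\to0\neq f^\circ$.

In this example, all positive neurons overshoot the origin and become negative. The target is positive, and they never cross back. The proof is in Appendix B.2.

## 5 Continuous Time

The noiseless version of the dynamics of Krichene et al. (2020), started at rest, is

$$
\ddot W_t+\gamma\dot W_t=-\nabla g_t(W_t),\qquad W_0\sim\mu_0,\quad\dot W_0=0. \tag{8}
$$

Here $\gamma>0$, $f_t=\mathbb E\Phi(W_t)$ and $g_t=\langle\nabla R(f_t),\Phi\rangle$. We consider solutions on $[0,\infty)$ for which $t\mapsto f_t$ is continuous.

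**Theorem 5.1.** Let $\mu_0$ populate every nonzero point, and let $\Phi$ have a Lipschitz derivative. Assume that every $g_t$ is $L$-semiconcave, that $f_t\to f_\infty$, and that the limiting potential satisfies the Morse–Sard condition.

If $4L\le\gamma^2$, then $R(f_\infty)=R_{\inf}$. If $4L>\gamma^2$, there are $\Phi$ and $R$ for which these assumptions hold and $R(f_\infty)>R_{\inf}$.

The bound in Lemma 2.2 does not depend on $\beta$, so it survives the limit $h=s^2$, $\sqrt\beta=1-\gamma s/2$, $s\to0$. This turns (8) into a gradient flow with a convergent modified potential. The details are in Appendix C.

## 6 Concluding Remarks

For 2-homogeneous networks, HB from rest has the global optimality property of gradient flow exactly when the curvature felt by individual neurons does not exceed the critical damping level. Beyond that level, even full support at every step does not exclude a suboptimal limit.

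Like the gradient flow theorems they extend, our positive results identify the limit and do not prove that it exists. The constant is exact for differentiable features, while a gap remains between the two ReLU constants. Bounded activations and Nesterov's method are not covered.

## Appendix A. Proofs for ReLU Networks

### A.1 Invariance of the Cone

**Lemma A.1.** Let a neuron start in $\mathcal C\setminus\{0\}$, and put $p_n^\pm=|u_n|\pm a_n$. For all $n\ge0$, we have $u_n\ne0$, $p_n^\pm\ge\sqrt\beta\,p_{n-1}^\pm\ge0$, and

$$
p_{n+1}^\pm+\beta p_{n-1}^\pm\ge\big(1+\beta\mp hG_n(\hat u_n)\big)p_n^\pm. \tag{9}
$$

For fixed $s\in[-1,1]$, the directions $\hat u_n$ of the neurons starting at $(s,\vartheta)$, $|\vartheta|=1$, cover the unit sphere.

*Proof.* Suppose that the first two claims hold at step $n$. By (1) and the 1-homogeneity of $G_n$,

$$
\begin{aligned}
|u_{n+1}|+\beta|u_{n-1}|&\ge\langle u_{n+1}+\beta u_{n-1},\hat u_n\rangle=(1+\beta)|u_n|-ha_nG_n(\hat u_n),\\
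a_{n+1}+\beta a_{n-1}&=(1+\beta)a_n-h|u_n|G_n(\hat u_n).
\end{aligned}
$$

Adding and subtracting gives (9). Since $h|G_n(\hat u_n)|\le hB\le\Delta$, implication (2) gives $p_{n+1}^\pm\ge\sqrt\beta\,p_n^\pm$. Their sum $2|u_{n+1}|$ is positive, which completes the induction.

The same argument applies when every $G_j$ is replaced by $tG_j$ with $t\in[0,1]$. This gives a homotopy from the identity to the map $\vartheta\mapsto\hat u_n$. That map therefore has degree one and is onto. ∎

### A.2 Smoothing Outside the Cone

Define $\tilde a=a$ on $\mathcal C$, and $\tilde a=\operatorname{sgn}(a)(2|u|-|u|^2/|a|)$ outside it. This function is $C^1$ where $u\ne0$. Direct differentiation gives

$$
|\tilde a|\le\min\{|a|,2|u|\},\qquad|\nabla\tilde a|\le2,\qquad\|\nabla^2\tilde a\|\le4/|u|\quad\text{a.e.}
$$

Put $\tilde g_n=\tilde a\,G_n(u)$. By (7) and the product rule, $|\nabla\tilde g_n|\le4B|u|$ and $\|\nabla^2\tilde g_n\|\le2B+4B+4B$ almost everywhere. Thus $\tilde g_n$ is $C^1$ on the whole space, with a $10B$-Lipschitz gradient.

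The bounds (7) pass to $G$ by the Arzelà–Ascoli theorem, so the same is true of $\tilde g=\tilde a\,G$. Section 2 therefore applies to $(\tilde g_n)$. By Lemma A.1, its trajectories starting in $\mathcal C$ are the true ones.

At a point of $\mathbb S$ with $u\ne0$, we can write $\tilde g=A(t)G(\hat u)$, where $t=a/|u|$. The function $A$ is odd, equals $t/(1+t^2)$ on $[0,1]$, and equals $(2t-1)/(t+t^3)$ on $[1,\infty)$. Its derivative vanishes only at $t=\pm1$. Hence the nonzero critical values of $\tilde g|_{\mathbb S}$ are $\pm\frac12$ times critical values of $G$. In particular, $\tilde g$ satisfies the Morse–Sard condition.

### A.3 Proof of Theorem 3.3

We have $M_n=o(n^2)$. This is either assumed, or follows from the proof of Lemma 3.2 with $\tilde g_n$ in place of $g_n$.

It suffices to prove that $G\equiv0$. In that case $\nabla R(f_\infty)$ is orthogonal to every $f_\nu$, and hence to $f_\infty$, so convexity gives optimality.

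Suppose instead that $\kappa=\max_{|u|=1}|G(u)|>0$. Using the symmetry $a\mapsto-a$, we may assume that $G(\theta)=-\kappa$ for some unit vector $\theta$. Then $\nabla G(\theta)=-\kappa\theta$.

**An invariant sector.** Put $w^\pm=(\pm1,\theta)$. For $\xi,\zeta\ge0$,

$$
\nabla\tilde g(\xi w^++\zeta w^-)=-\kappa\xi w^++\kappa\zeta w^-.
$$

Since $h\kappa<\Delta$, there are $\sqrt\beta<\rho_-<1<\rho_+$ with $J(\rho_\pm)=1+\beta\pm h\kappa$. Apply Lemma 2.3(c) to $x_j=\rho_+^j\xi w^++\rho_-^j\zeta w^-$. This gives

$$
F(\xi w^++\zeta w^-)=\rho_+\xi w^++\rho_-\zeta w^-,\qquad Q(w^\pm)=\rho_\pm. \tag{10}
$$

**The lowest levels of $Q$.** A minimizer $w$ of $Q$ on $\mathbb S$ satisfies $F(w)=Q(w)w$, by Lagrange's condition. On $\mathbb S$ we have $\tilde g\le\kappa|a||u|\le\kappa/2$. Lemma 2.3(b) and (10) then show that $\min Q=\rho_-$, and that every minimizer has $\tilde g=\kappa/2$. In particular, $aG(u)>0$ there.

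Fix $\bar\rho\in(\rho_-,1)$. By compactness and uniform convergence, we can choose a regular level $c_->\rho_-$ and an integer $N$ with the following properties. Implication (6) holds for $c_-$, and for $j\ge N$ and $Q(a,u)\le c_-$,

$$
aG_j(u)>0,\qquad|F_j(a,u)|\le\bar\rho\,|(a,u)|,\qquad a\,[F_j(a,u)]_1>0. \tag{11}
$$

Here $[\,\cdot\,]_1$ denotes the output weight. Choose $\eta\in(0,1)$ such that $Q(\xi w^++\zeta w^-)<c_-$ whenever $0\le\xi\le\eta\zeta$ and $\zeta>0$.

**Following a neuron backward.** By Lemma A.1, for each $n$ there is a populated point $z_n=(s_+,\vartheta_n)$ with

$$
X_n(z_n)=\xi_nw^++\zeta_nw^-\ne0,\qquad\xi_n,\zeta_n\ge0 .
$$

We claim that $\xi_n>\eta\zeta_n$ for all large $n$.

If this fails at some $n>N$, the neuron has $Q<c_-$ and a negative output weight at step $n$. By the contrapositive of (6), it has $Q<c_-$ at all steps $N\le j\le n$. By (11), throughout this period $a_j<0$ and $G_j(u_j)<0$. Also $|X_n(z_n)|\le C\bar\rho^{\,n-N}$, with $C$ independent of $n$.

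On the other hand, (9) shows that $p_j^+-\beta p_{j-1}^+$ is nondecreasing during this period. Therefore

$$
2|X_n(z_n)|\ge p_n^+\ge p_N^+-\beta p_{N-1}^+\ge(1-\sqrt\beta)\beta^{N/2}(1+s_+)>0 .
$$

The two bounds are incompatible for large $n$, which proves the claim.

**Escape.** Choose a regular level $c_+\in(1,\rho_+)$. By (10), there is $m$ such that $Q\circ F^m>c_+$ on the compact set of directions with $\xi\ge\eta\zeta\ge0$. Uniform convergence gives $Q(X_{n+m}(z_n))>c_+$ for all large $n$. By Lemma 2.4 and admissibility, $M_n$ grows exponentially, a contradiction. ∎

### A.4 Proof of Corollary 3.4

Let $r$ be either a function with $|r|\le1$, or $r(x)=(v\cdot x)_+$ for a unit vector $v$. The function $G_r(u)=\mathbb E[r(x)(u\cdot x)_+]$ has gradient $\mathbb E[r(x)\,x\,\mathbf 1_{u\cdot x>0}]$. By Cauchy–Schwarz, its norm is at most $1/2$.

Let $u,u'$ make a small angle $\alpha$, and let $D$ be the set where $u\cdot x$ and $u'\cdot x$ have opposite signs. Then $D=-D$ and $\mathbb P(D)=\alpha/\pi$. Condition on the polar angle of $x$ in the plane of $u,u'$. This shows that $\mathbb E[(e\cdot x)^2\mathbf 1_D]\le2\mathbb P(D)$ for every unit vector $e$.

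For both choices of $r$, it follows that $\mathbb E[r^2\mathbf 1_D]\le\mathbb P(D)$. Hence

$$
|\nabla G_r(u)-\nabla G_r(u')|\le\sqrt2\,\alpha/\pi\le\alpha/2 .
$$

So $G_r$ satisfies (7) with $B=1/2$, which proves (a).

For (b), write $f_n-f^\circ=\int(v\cdot x)_+\,d\sigma_n(v)$, where $\|\sigma_n\|_{\rm TV}\le\mathbb E[|a_n||u_n|]+\|\sigma^\circ\|_{\rm TV}\le\Theta$. By superposition, (7) holds with $B=\Theta/2$.

It remains to check the Morse–Sard condition. For a weak-* limit point $\sigma$ of $(\sigma_n)$, we have $G=\int\Gamma(\cdot,v)\,d\sigma(v)$. For unit vectors at angle $\alpha$, the kernel is (Cho and Saul, 2009)

$$
\Gamma(u,v)=\mathbb E[(u\cdot x)_+(v\cdot x)_+]=\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}{2\pi}.
$$

The function $\Gamma(\cdot,v)$ is smooth away from $\pm v$. In normal coordinates $z$ around either point, it is a smooth function plus $|z|^3$ times a smooth function. Its derivatives of order $j\le k-1$ are $O(1+|z|^{3-j})$, which is integrable in dimension $k-1$.

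Thus $\Gamma(\cdot,v)$ belongs to $W^{k-1,1}$ on the sphere, with a norm independent of $v$, and $G$ belongs to the same space. Bourgain, Korobkov and Kristensen (2015) proved that the critical values of a $C^1$ function in $W^{m,1}(\mathbb R^m)$ have Lebesgue measure zero. Applying this in finitely many charts, with $m=k-1$, verifies the condition. Theorem 3.3 now gives $R(f_\infty)=R_{\inf}=0$. ∎

## Appendix B. Proofs of the Counterexamples

### B.1 Proof of Theorem 4.1

It suffices to treat $d=2$, since additional coordinates can be left out of the features. Write $w=(x,y)$ and $\Omega=\{x>0,\ y>0\}$.

**Construction.** Choose $\lambda$ with $\Delta<\lambda<\min\{hL,4\Delta\}$. Then choose $\varepsilon\in(0,\frac12)$ such that

$$
\lambda(1+2\varepsilon)\le hL,\qquad\lambda':=\frac{\lambda(1-\varepsilon)}{(1+\varepsilon^2)^2}>\Delta,
$$

and put $T=\lceil1/(\lambda'-\Delta)\rceil$.

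Let $m=(x^{-2}+y^{-2})^{-1/2}$. Define the hill $P=m^2/2$ on $\Omega$, and $P=0$ elsewhere. Its gradient is Lipschitz, and on $\Omega$,

$$
\nabla P=\frac{(xy^4,\ yx^4)}{(x^2+y^2)^2}.
$$

Since $m$ is concave and $|\nabla m|\le1$, the function $P$ is 1-semiconcave. Also $P\le x^2/2$.

Choose a nonnegative $\omega\in C_c^\infty(0,1)$ with $\omega''\ge-\varepsilon$ and $\omega(t_0)>t_0^2/2$ for some $t_0$. For example, mollify $\frac\varepsilon2[(t-b)(1-b-t)]_+$ at scale $b/2$, with $b$ small. Define

$$
P_\eta(x,y)=\eta^2y^2\,\omega\big(x/(\eta y)\big)\quad\text{on }\{0<x<\eta y\},\qquad P_\eta=0\quad\text{elsewhere}.
$$

The parameter $\eta\in(0,\varepsilon)$ will be small. With a constant $C$ independent of $\eta$, on this sector

$$
|\partial_xP_\eta|\le Cx,\qquad|\nabla P_\eta|\le C\eta y,\qquad\nabla^2P_\eta\succeq-(\varepsilon+C\eta)I. \tag{12}
$$

Set

$$
\Phi=(P,\ \varepsilon P+P_\eta),\qquad R(f^{(1)},f^{(2)})=\frac\lambda h\Big(f^{(1)}+\frac{(\upsilon-f^{(2)})_+^2}{2\upsilon}\Big).
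$$

The potentials are then

$$
hg_n=\lambda\big[(1-\varepsilon s_n)P-s_nP_\eta\big],\qquad s_n=(1-f_n^{(2)}/\upsilon)_+\in[0,1].
$$

For $C\eta\le\varepsilon$, they are $L$-semiconcave.

Neurons starting outside $\Omega$ never move. On the diagonal of $\Omega$ we have $\nabla P(w)=w/4$, and $\lambda/4\le\Delta$. By (2), diagonal neurons stay on the diagonal inside $\Omega$.

Consequently, the auxiliary run with $s_n\equiv0$ has $f_n^{(2)}>0$ at every step. Let $\upsilon$ be the minimum of these values over $0\le n\le T$. By induction, the true run has $s_n=0$ for $n\le T$.

**Every other neuron leaves $\Omega$.** Consider a neuron with $0<x_0<y_0$. The other side of the diagonal is treated in the same way, without $P_\eta$.

Let $\tau$ be the first $n$ such that either $x_n\le0$, or $n>T$ and $x_n<\eta y_n$. Before $\tau$, the neuron feels only the hill. For $0<x\le y$ we have $\partial_xP\ge\partial_yP\ge0$ and $\partial_xP\ge x/4$. Hence, up to step $\tau$:

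- $x_n$ decreases at least geometrically;
- $y_n$ is nonincreasing;
- $y_n-x_n$ is nondecreasing.

It follows that there is a first step $n_1\le\tau$ with $x_{n_1}\le\varepsilon y_{n_1}$, and that this inequality persists until $\tau$.

Put $q_n=x_{n+1}/x_n$, with $q_{-1}=1$. For $n_1\le n<\tau$, we have $0<q_{n-1}\le1$ and

$$
q_n\le1+\beta-\lambda'-\beta/q_{n-1}\le q_{n-1}-(\lambda'-\Delta). \tag{13}
$$

The last inequality uses $q+\beta/q\ge2\sqrt\beta$. It follows that $\tau\le n_1+T$.

Suppose that $x_\tau>0$. Then $\tau>T$, so $n_1\ge1$ and $x_{n_1-1}>\varepsilon y_\tau$. The product $q_{n_1-1}\cdots q_{\tau-1}$ is therefore less than $\eta/\varepsilon$. It has at most $T+1$ factors, which lie in $(0,1]$ and decrease by (13). Thus $q_{\tau-1}\le(\eta/\varepsilon)^{1/(T+1)}$. By (12),

$$
q_\tau\le1+\beta+\lambda C-\beta(\varepsilon/\eta)^{1/(T+1)}<0
$$

when $\eta$ is small enough, uniformly over neurons.

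In either case, the neuron reaches $\{x\le0\}$ by step $\tau+1$, with negative horizontal velocity. No force acts there. It never returns, and its position converges.

The neuron also stays in $\{y>x\}$. Indeed, $P_\eta$ acts at most once, at step $\tau$. It changes later positions by at most $\lambda C\eta y_\tau/(1-\beta)$, whereas $y_\tau-x_\tau\ge y_\tau/2$. All other contributions to the increments of $y-x$ are nonnegative.

**Conclusion.** The map $X_n$ is continuous and 1-homogeneous, and it is the identity outside $\Omega$. It sends the segment from $(0,1)$ to $(1,1)$ to a path in $\{y\ge x\}\setminus\{0\}$. This path starts at $(0,1)$ and ends at a positive multiple of $(1,1)$, so its polar angle takes every value in $[\pi/4,\pi/2]$. The other half of $\Omega$ is covered in the same way. Thus $X_n$ is onto and $\mu_n$ has full support.

The norm of a neuron is nonincreasing while it is in $\Omega$. Its exit velocity is $O(|w|)$ and then decays geometrically, so $\sup_n|X_n(w)|=O(|w|)$. Diagonal neurons converge to zero, and all others converge to points outside $\Omega$. By dominated convergence, $W_n$ converges in $L^2$ and $f_n\to0$.

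The limiting potential is $g=(\lambda/h)[(1-\varepsilon)P-P_\eta]$. It satisfies the Morse–Sard condition by Sard's theorem for $C^1$ functions on a circle. Additional coordinates add at most the critical value zero.

At $w=(\eta t_0,1)$ we have $g(w)<0$. Hence $R(t^2\Phi(w))<R(0)$ for small $t>0$, and the limit is suboptimal. ∎

### B.2 Proof of Theorem 4.2

Let $\vartheta$ be uniform on the unit sphere, and put $\bar f(x)=\mathbb E_\vartheta(\vartheta\cdot x)_+$. Then $\kappa:=\|\bar f\|^2\ge(\mathbb E_x\bar f)^2=1/(2\pi)$.

Take $f^\circ=\varepsilon\bar f$. Initialize at $(a,u)=(c_0,c_0\vartheta)$, where $c_0$ is independent of $\vartheta$, equals $A$ with probability $1-\varepsilon$, and equals $-A$ with probability $\varepsilon$. This initialization is balanced, and it is admissible for $0<\varepsilon<1$.

By induction, neurons keep the form $(c_n,c_n\vartheta)$, and $G_n(u)=s_n|u|$, where

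$$
c_{n+1}+\beta c_{n-1}=(1+\beta)c_n-hs_n|c_n|,\qquad s_n=\kappa\big(\mathbb E[c_n|c_n|]-\varepsilon\big). \tag{14}
$$

Write $c_n^\pm$ for the trajectories starting at $\pm A$.

**The case $\varepsilon=0$.** The decrements $v_n=c_{n-1}^+-c_n^+$ satisfy $v_{n+1}=\beta v_n+h\kappa(c_n^+)^3$.

Let $\mathcal A$ be the set of $A>0$ for which $c_n^+>0$ for all $n$. By (2), it contains all small $A$. It is closed in $(0,\infty)$, because a first zero of $c^+$ is followed by a negative value.

For $A\in\mathcal A$, we have $c_{n-1}^+\ge\sum_{j\ge n}v_j\ge v_n/(1-\beta)$, so $c_n^+\ge\beta^nA$. Summing the recursion for $v_n$ gives

$$
(1-\beta)A\ge h\kappa\sum_{n\ge0}(c_n^+)^3\ge\frac{h\kappa A^3}{1-\beta^3}.
$$

Thus $c_n^+\downarrow0$. Moreover, $A_*=\max\mathcal A$ exists, and

$$
hA_*^2\le2\pi(1-\beta)(1-\beta^3)\le24\pi\Delta<76\Delta .
$$

For $A>A_*$, let $T$ be the first step with $c_T^+<0$. Until then, $c^+$ is nonincreasing. As $A\downarrow A_*$, continuity gives $T\to\infty$, and so $c_{T-2}^+$, $c_{T-1}^+$ and $c_T^+$ tend to zero. Define

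$$
\zeta^\pm=|c_T^\pm|+\frac{|c_T^\pm-c_{T-1}^\pm|}{1-\beta}.
$$

Fix $A>A_*$ such that $hA^2<76\Delta$, $\zeta^+<A$ and $h\kappa(\zeta^+)^2<\Delta$.

Since $s_n\ge0$ for $n<T$, the trajectory $c^-$ is nonincreasing up to step $T$. Hence both trajectories satisfy

$$
c_T<0,\qquad c_T<\sqrt\beta\,c_{T-1}. \tag{15}
$$

**Small positive $\varepsilon$.** Keep $A$ and $T$ fixed. For small $\varepsilon>0$, continuity preserves (15) and gives

$$
h\kappa\big((\zeta^+)^2+\varepsilon(\zeta^-)^2+\varepsilon\big)\le\Delta .
$$

Put $b_n^\pm=-c_n^\pm$. We claim that for $n\ge T$, both trajectories satisfy $0<b_n\le\zeta$ and $b_n\ge\sqrt\beta\,b_{n-1}$.

If this holds through step $n$, then $s_n<0$ and $h\kappa\varepsilon\le h|s_n|\le\Delta$. Equation (14) becomes

$$
b_{n+1}+\beta b_{n-1}=(1+\beta-h|s_n|)b_n .
$$

The lower bound at step $n+1$ follows from (2). The upper bound follows from $b_{j+1}-b_j\le\beta(b_j-b_{j-1})$ for $T\le j\le n$. This proves the claim.

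The nonnegative quantity $b_n-\beta b_{n-1}$ decreases by at least $h\kappa\varepsilon b_n$ at step $n$. Therefore $\sum_nb_n<\infty$ and $\mu_n\to\delta_0$. Finally, $\Theta=\sup_n\mathbb Ec_n^2+\varepsilon$ tends to $A^2$ as $\varepsilon\to0$, so $h\Theta\le76\Delta$ for small $\varepsilon$. ∎

## Appendix C. Proof of Theorem 5.1

### C.1 The Case $4L\le\gamma^2$

Let $X_t(w)$ be the trajectory of (8) starting at $w$, and let $g$ be the limiting potential. The path $f_t$ is continuous and convergent, so all $\nabla g_t$ have a common Lipschitz constant $\Lambda$.

**A first-order equation.** For small $s>0$, apply Section 2 with $h=s^2$, $\sqrt\beta=1-\gamma s/2$ and potentials $g_{ns}$. Then $hL\le\Delta$. Write $\phi_n=\frac12|\cdot|^2-sU_n^s$.

Let $\bar\rho\ge1$ solve $J(\bar\rho)=1+\beta+h\Lambda$, so that $\bar\rho-1\le h\Lambda/(1-\beta)=O(s)$. If $\nabla\phi_{n-1}$ is $\bar\rho$-Lipschitz, then $\phi_{n-1}^*$ is $\bar\rho^{-1}$-strongly convex. By (3), $\nabla\phi_n$ is then also $\bar\rho$-Lipschitz. Together with $\phi_n\in\mathcal K$, this shows that the gradients $\nabla U_n^s$ are Lipschitz uniformly in $n$ and $s$.

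In the variables $w_n$ and $(w_n-w_{n-1})/s$, the iteration is a consistent one-step discretization of (8) with the potentials $g_t$ prescribed. It therefore converges on bounded time intervals. By Lemma 2.1, any limit point $U_t$ of $U^s_{\lfloor t/s\rfloor}$ satisfies

$$
\dot X_t=-\nabla U_t(X_t),\qquad|X_t(w)|\ge e^{-\gamma t/2}|w|. \tag{16}
$$

The lower bound shows that $X_t/|X_t|$ is homotopic to the identity on $\mathbb S$, so $X_t$ is onto. Hence (16) determines the 2-homogeneous function $U_t$, and $U^s_{\lfloor t/s\rfloor}\to U_t$.

**Convergence of $U_t$.** Let $\frac12|\cdot|^2-sU^s$ be the limit in Section 2.3 for the constant sequence $g$. Put $\varepsilon_t=\sup_{\tau\ge t/2}\|g_\tau-g\|_{\mathbb S}$. Apply Lemma 2.2 over the steps between times $t/2$ and $t$, with $\eta=s^2\varepsilon_t$, and divide by $s$. This gives

$$
\limsup_{s\to0}\|U_t-U^s\|_{\mathbb S}\le\sqrt{\varepsilon_t}+2/t .
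$$

Thus $U^s$ converges to some $U$ as $s\to0$, and $U_t\to U$ as $t\to\infty$. The uniform Lipschitz bound gives convergence of the gradients as well. Also $2U\le\gamma/2$ on $\mathbb S$.

**Critical values of $U$.** Suppose that $\nabla U(\theta)=\lambda\theta$ with $\theta\in\mathbb S$, so that $\lambda=2U(\theta)\le\gamma/2$. Follow a neuron that is at $\theta$ at time $t$. By (16) and Grönwall's inequality, its path during the next unit of time converges in $C^1$ to $\tau\mapsto e^{-\lambda\tau}\theta$ as $t\to\infty$.

Passing to the limit in (8) gives $\nabla g(\theta)=(\gamma\lambda-\lambda^2)\theta$. The function $\lambda\mapsto\gamma\lambda-\lambda^2$ is continuous and strictly increasing on $(-\infty,\gamma/2]$. Therefore $U$ inherits the Morse–Sard condition from $g$.

**Optimality.** The energy $R(f_t)+\frac12\mathbb E|\dot W_t|^2$ decreases at rate $\gamma\,\mathbb E|\dot W_t|^2$. Since $R(f_t)$ converges, $\mathbb E|\dot W_t|^2$ is integrable and tends to zero. In particular, $M_t=\mathbb E|W_t|^2=O(1+t)$.

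Suppose that $g(\theta)<0$ at a minimizer $\theta$ of $g|_{\mathbb S}$. As in the proof of Theorem 3.1, $U^s(\theta)=(1-\rho_s)/(2s)$, where $\rho_s>1$ and

$$
(\rho_s-1)(\rho_s-\beta)=2s^2|g(\theta)|\rho_s .
$$

The ratio $(\rho_s-1)/s$ tends to the positive root of $\lambda(\lambda+\gamma)=2|g(\theta)|$. Hence $U(\theta)<0$.

Choose a regular value $c\in(U(\theta),0)$ of $U|_{\mathbb S}$. For large $t$, the cone $\{U(\hat w)<c\}$ is forward invariant under (16), because on its boundary

$$
\tfrac{d}{dt}U(\hat X_t)=-\langle\nabla_{\mathbb S}U,\nabla_{\mathbb S}U_t\rangle(\hat X_t)<0 .
$$

Inside the cone, $\frac d{dt}\log|X_t|=-2U_t(\hat X_t)\ge|c|$ for large $t$. The cone carries positive mass because $X_t$ is onto. So $M_t$ grows exponentially, a contradiction. We conclude that $g\ge0$.

Finally, $\ddot M_t+\gamma\dot M_t=2\mathbb E|\dot W_t|^2-4\mathbb Eg_t(W_t)$. Hence $\dot M_t\to-4\langle\nabla R(f_\infty),f_\infty\rangle/\gamma$, and $M_t\ge0$ forces $\langle\nabla R(f_\infty),f_\infty\rangle\le0$. Convexity gives $R(f_\infty)=R_{\inf}$ as in Theorem 3.1.

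### C.2 The Case $4L>\gamma^2$

Let $\Phi(w)=\frac12(w_1)_+^2$, and let $R'(f)=L\min\{f/\upsilon-1,\,1\}$ for some $\upsilon>0$. The risk has the unique minimizer $\upsilon$, which is an attainable output. All potentials are $L$-semiconcave.

A neuron with $w_1>0$ initially has first coordinate $c(t)w_1$, where

$$
\ddot c+\gamma\dot c=-R'(f_0c_+^2)\,c_+,\qquad c(0)=1,\quad\dot c(0)=0 .
$$

Nothing else moves. As $\upsilon\to0$, the right side converges uniformly to $-Lc_+$. The solution of that limiting equation becomes negative in finite time, because $4L>\gamma^2$. Hence, for small $\upsilon$, there is a time at which $c<0$ and $\dot c<0$.

No force acts afterward, so $c$ stays negative and converges. Thus $f_\infty=0\ne\upsilon$. The limiting potential $-\frac L2(w_1)_+^2$ has only two critical values on $\mathbb S$, so all the assumptions hold. ∎
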